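# The Number of Matrix Products in Structured FISTA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured FISTA restores an $n\times n$ image by replacing the blurring matrix with a sum of $s$ Kronecker products, which it applies with $2s$ matrix–matrix products. We ask how far this number can be reduced, in exact arithmetic, using the same operations: linear combinations, and left or right multiplication by precomputed $n\times n$ matrices. For a point spread function (PSF) of width $\ell\le n$ and rank $s$, the least number of products that achieves every accuracy lies between $2\log_2 s$ and $O(\log \ell)$. These bounds have the same order for generic PSFs and for out-of-focus blur. The number is also at most $s^{o(1)}$, uniformly in $\ell$ and $n$. In both upper bounds the precomputed entries may grow as the error tends to zero. Exact evaluation is possible with $O(\log\ell)$ products if $\ell^2\le n$, and with $2^{O(\sqrt{\log \ell})}$ products in general. In contrast, if the multipliers must be Toeplitz-plus-Hankel, a generic PSF of width $n$ and rank $s$ needs more than $s/5$ products. The results are asymptotic and do not give a method faster than the two-dimensional FFT.

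**Key words.** image restoration, structured FISTA, Kronecker rank, lower bound, subrank of matrix multiplication

## 1. Introduction

A camera that shakes or is badly focused records each point of a scene as a patch of light, called the point spread function (PSF). If the patch has the same shape everywhere, the recorded $n\times n$ image satisfies $b=Ax+e$. Here $x$ is the scene, $e$ is noise, and the blurring matrix $A$ is determined by the PSF and a boundary condition. A standard estimate of the scene is the minimizer $x^*$ of the Tikhonov functional

$$\Phi(x)=\tfrac12\|Ax-b\|_2^2+\tfrac{\lambda^2}{2}\|x\|_2^2,\qquad \lambda>0. \tag{1.1}$$

The fast iterative shrinkage-thresholding algorithm (FISTA) [1] reduces the objective error at the rate $O(1/k^2)$, applying $A$ and $A^T$ once per iteration.

Chen, Nagy, Xi and Yu [4] organize this work around the Kronecker approximation of [11, 14],

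$$A\approx A_s=\sum_{i=1}^s K_i\otimes H_i,\qquad A_s\operatorname{vec}(X)=\operatorname{vec}\Big(\sum_{i=1}^s H_iXK_i^T\Big), \tag{1.2}$$

whose factors are Toeplitz or Toeplitz-plus-Hankel. Their method, structured FISTA (sFISTA), spends $2s$ matrix–matrix products on each application of $A_s$. Its error bound contains a term proportional to $\epsilon_s=\|A-A_s\|_F$ that does not decrease with the iterations. This term vanishes only when $s$ reaches the rank of the PSF, which for out-of-focus blur is proportional to its width.

The choice of the sum in (1.2) is well studied. The best choice in the Frobenius norm comes from a singular value decomposition [17, 11, 14]. Dressler, Uschmajew and Chandrasekaran [5] treat the spectral norm, and Fuller, Español and Kilmer [9] bound the Kronecker rank of block-structured matrices. A computation may, however, feed the result of one product into another. Cascades are familiar in filter design, and Ma, Adams and Ragan-Kelley [12] search by computer for fast approximations of individual filters. We know of no earlier sublinear bound on the number of $n\times n$ products that holds for all PSFs.

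In this paper we allow the operations in (1.2) to be combined in any order, with arbitrary precomputed multipliers. Let $\tau(A)$ be the least number of products that applies $A$ exactly. Let $\underline\tau(A)$ be the least number with which the error can be made arbitrarily small. For every PSF of width $\ell\le n$ and rank $s\ge4$, under zero, periodic or reflective boundary conditions, we prove

$$2\log s\ \le\ \underline\tau(A)\ \le\ \min\Big\{C\log \ell,\ \ 2^{C\sqrt{\log s\,\log\log s}}\Big\}. \tag{1.3}$$

Throughout, logarithms are to base two and $C$ denotes an absolute constant. For a full-rank PSF, the count $2\ell$ in (1.2) can thus be reduced to order $\log\ell$, and no further. Since $A_s$ is itself a blurring matrix, (1.3) also shows that the operator used by sFISTA can always be approximated arbitrarily well with $s^{o(1)}$ products. For exact evaluation we prove $\tau(A)\le C\log\ell$ when $\ell^2\le n$, and $\tau(A)\le 2^{C\sqrt{\log\ell}}$ for all widths.

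The savings require structured terms and unstructured multipliers. A generic sum of $s<n/2$ unstructured Kronecker products needs exactly $2s$ products. A generic PSF of width $n$ and rank $s$ needs more than $s/5$ products if the multipliers must be Toeplitz-plus-Hankel.

These statements concern one application of the operator, in exact arithmetic. The constants are large, and the constructions for $\underline\tau$ can need very high precision. The two-dimensional FFT is faster. It uses an entrywise product of arrays, which is not among the operations in (1.2).

Several ingredients are borrowed. Strassen [16] showed that one product of $D\times D$ matrices can approximate on the order of $D^2$ independent scalar products. The constructions of Behrend [2] and Ruzsa and Szemerédi [15] give a weaker exact version. We use these to convert a blur into many copies of one smaller operator. For narrow PSFs this step is unnecessary, and our construction is then close to the usual unrolling of a convolution into a matrix product [3]. The second upper bound in (1.3) combines a device from Hrubeš's sum-of-squares formulas [10] with the modular method of Frankl and Wilson [8].

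Section 2 defines the model and proves the lower bound in (1.3). Section 3 proves the upper bounds, applies them to FISTA and examines their limits. Section 4 treats motion and out-of-focus blur at finite accuracy, and Section 5 concludes.

## 2. Kronecker Decomposition and Product Schemes

Write $[a]=\{0,\dots,a-1\}$. A PSF is a nonzero real $\ell\times\ell$ array $P=(p_{cc'})$, where $2\le\ell\le n$. In one dimension, fix a center $l\in[\ell]$. For $z\in\mathbb R^n$ and $j\in[n+\ell-1]$, put $(Ez)_j=z_{j-l}$, where the boundary condition supplies the values with index outside $[n]$. Put $(Ez)_j=0$ for larger $j$. A kernel $h$, listed in reverse order, acts by

$$(B(h)z)_j=\sum_c h_c\,(Ez)_{j+c},\qquad j\in[n].$$

The blurring matrix is

$$A=A(P)=\sum_{c,c'}p_{cc'}\,B(e_{c'})\otimes B(e_c). \tag{2.1}$$

The centers in the two directions may differ, and we suppress this in the notation. If $P=\sum_i h_ik_i^T$, then $A=\sum_iK_i\otimes H_i$ with $H_i=B(h_i)$ and $K_i=B(k_i)$.

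We recall some facts from [17, 11, 14]. The Kronecker rank of a matrix is the least number of Kronecker products that sum to it. It equals the ordinary rank of a fixed rearrangement of the entries. Let $W$ be the Gram matrix of $B(e_0),\dots,B(e_{\ell-1})$ in the Frobenius inner product. Then

$$W=\operatorname{diag}(n-|c-l|),\qquad W=nI,\qquad W=nI+J$$

for zero, periodic and reflective conditions, respectively. Here $J_{cc'}$ is $1$ if $c-c'$ is odd and $0$ otherwise, so $\|J\|_2\le n/2$. In each case $W$ is positive definite. Hence $A(P)$ has Kronecker rank $\operatorname{rank}P$.

The best Frobenius approximation $A_s$ of Kronecker rank at most $s$ has the form $A(P_s)$, where $P_s$ is an $\ell\times\ell$ array of rank at most $s$. If $\ell$ is odd and the center is the middle pixel, the formulas for $W$ also give

$$\tfrac n2\|P\|_F\le\|A(P)\|_F\le\tfrac{3n}2\|P\|_F\qquad\text{for every }\ell\times\ell\text{ array }P. \tag{2.2}$$

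We now define the computations to be compared with (1.2). Linear maps on arrays are identified with their matrices.

**Definition 2.1.** A *scheme* of length $T$ takes an $n\times n$ array $Z_0=X$, computes

$$Z_i=M_i\Big(\sum_{j<i}c_{ij}Z_j\Big),\qquad i=1,\dots,T,$$

and returns $\sum_{j\le T}c_{T+1,j}Z_j$. Each $M_i$ is a left product $Z\mapsto HZ$ or a right product $Z\mapsto ZK^T$, with a real $n\times n$ multiplier. The multipliers and the real scalars $c_{ij}$ do not depend on $X$. We write $\tau(A)$ for the least length of a scheme that computes $A$. We write $\underline\tau(A)$ for the least $T$ such that $A$ is a limit of matrices with $\tau\le T$.

Expanding the recursion shows that a scheme computes

$$\tilde A=c_{T+1,0}I+\sum_{m\ge1}\ \sum_{1\le i_1<\dots<i_m\le T}c_{T+1,i_m}c_{i_mi_{m-1}}\cdots c_{i_10}\;M_{i_m}\cdots M_{i_1}. \tag{2.3}$$

This yields an analogue of the rank bound in communication complexity [13].

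**Theorem 2.2.** *A scheme of length $T$ computes a matrix $\tilde A$ of Kronecker rank at most $2^{\lfloor T/2\rfloor}$. Consequently, for $A=A(P)$,*

$$\|A-\tilde A\|_F\ge\epsilon_{2^{\lfloor T/2\rfloor}}\qquad\text{and}\qquad\underline\tau(A)\ge2\log\operatorname{rank}P.$$

*Proof.* One of the two sides, say the left, is used in $a\le\lfloor T/2\rfloor$ steps. Each term in (2.3) is a scalar multiple of some $K\otimes H$, and $H$ depends only on which of these $a$ steps occur in the term. Collecting terms leaves at most $2^a$ Kronecker products. A bound on the rank of a rearrangement is preserved under limits, which gives the last claim. ∎

The upper bounds use three elementary operations on schemes. The third is the bitwise transposition of Eklundh [7].

**Lemma 2.3.**

(a) *Both $\tau(A+A')$ and $\tau(AA')$ are at most $\tau(A)+\tau(A')$, and $\tau(A^T)=\tau(A)$.*

(b) *Suppose that a map $\hat A$ on $n'\times n'$ arrays has a scheme of length $T$, where $n'\le\mu n$ and $\mu$ is an integer. For any $U_1,U_2\in\mathbb R^{n\times n'}$ and $F_1,F_2\in\mathbb R^{n'\times n}$, the map $X\mapsto U_1\hat A(F_1XF_2^T)U_2^T$ has a scheme of length at most $\mu^3(T+4)$ on $n\times n$ arrays.*

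(c) *Suppose that the row and column indices are tuples, each having a component that ranges over $[2^t]$. The permutation of entries that exchanges these two components has $\tau\le8t$.*

*Proof.* (a) For sums and products, concatenate the schemes. For the transpose, reverse the order of the steps and transpose the multipliers in (2.3).

(b) Pad all arrays and multipliers with zeros to order $\mu n$, and store each array as $\mu^2$ blocks. Each of the $T+4$ products then takes $\mu^3$ block products.

(c) Exchange one pair of bits at a time. Let $E_{ab}$ act as $e_ae_b^T$ on the chosen row bit and as the identity on the rest of the row index. Define $E'_{ab}$ in the same way for columns. The exchange of these two bits is $Z\mapsto\sum_{a,b\in\{0,1\}}E_{ab}Z(E'_{ba})^T$, which takes eight products. ∎

## 3. Structured FISTA with Fewer Products

We first rewrite the factors $H_i$ and $K_i$ so that they leave part of the pixel index untouched. We then use that part of the index in two ways, obtaining the two upper bounds in (1.3). Finally, we identify the cases in which the count in (1.2) cannot be substantially improved.

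### 3.1. Folding the factors

A family of matrices has an *$(a,D)$-folding* if there are matrices $U$ and $F$, common to the family, such that every member can be written as

$$H=U(\hat H\otimes I_D)F,\qquad \hat H\in\mathbb R^{a\times a}.$$

It has a *limiting* $(a,D)$-folding if $H=\lim_{\theta\to0}U_\theta(\hat H_\theta\otimes I_D)F_\theta$, again with $U_\theta$ and $F_\theta$ common to the family. In either case $a$ and $D$ can be increased by padding with zeros.

The first folding is overlap-save convolution. We allow kernels that are constant on cells of length $g$, for use in Section 4. The main case is $g=1$ and $w=\ell$.

**Lemma 3.1.** *Let $gw\le2n$. The matrices $B(h\otimes\mathbf 1_g)$, $h\in\mathbb R^w$, have an $(8w,D_0)$-folding with every $\hat H$ diagonal and $n/w\le D_0\le3n/w$.*

*Proof.* Put $z'_j=\sum_{c\in[g]}(Ez)_{j+c}$. The output at $j$ is $\sum_{c\in[w]}h_cz'_{j+gc}$. Cover $[n]$ by $D_0=g\lceil n/(gw)\rceil$ disjoint progressions $\{j_0+g\alpha:\alpha\in[w]\}$, and discard any outputs outside $[n]$. On each progression, the output is the same $w\times2w$ matrix $(h_{\beta-\alpha})$ applied to $(z'_{j_0+g\beta})_{\beta\in[2w]}$. Here $h_c=0$ for $c\notin[w]$.

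With $\omega=e^{\pi\mathrm i/w}$, Fourier inversion gives

$$h_{\beta-\alpha}=\frac1{2w}\sum_{\nu\in[2w]}\omega^{-\nu\alpha}\Big(\sum_{c\in[w]}h_c\omega^{-\nu c}\Big)\omega^{\nu\beta},$$

because $|\beta-\alpha-c|<2w$. The real part of a product of three complex numbers is a signed sum of four products of real and imaginary parts. So this matrix factors through a real diagonal matrix of order $8w$, with outer factors independent of $h$. ∎

The next lemma folds the diagonal matrices themselves. Its limiting part is a form of Strassen's degeneration [16], and its exact part is the sphere construction of [2, 15]. We give the proofs in the form that we need.

**Lemma 3.2.** *Let $v\ge D^2$. The diagonal matrices of order $v$ have a limiting $(a,D)$-folding with $aD\le2\kappa v$ for $\kappa=2$. They have an exact one with $aD\le2\kappa v$ for $\kappa=2^{9\lceil\sqrt{\log D}\rceil}$.*

*Proof.* After padding, split the diagonal into at most $2v/D^2$ blocks of order $D^2$. By taking direct sums, it suffices to fold one block with $a\le\kappa D$. The case $D=1$ is trivial.

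For the limiting folding, index the diagonal entries $u_{xy}$ by $x,y\in[D]$. Take $a=2D$ and define

$$F e_{xy}=\theta^{2xy}\,e_x\otimes e_y,\qquad \hat He_x=\sum_{y'\in[D]}\theta^{y'^2}u_{xy'}\,e_{x+y'},\qquad U(e_z\otimes e_y)=\theta^{y^2-2zy}\,e_{z-y,\,y}.$$

Here $\hat He_x=0$ for $x\notin[D]$, and $e_{z-y,y}=0$ for $z-y\notin[D]$. Adding the exponents gives

$$U(\hat H\otimes I_D)Fe_{xy}=\sum_{y'\in[D]}\theta^{(y'-y)^2}u_{xy'}\,e_{x+y'-y,\,y}\ \longrightarrow\ u_{xy}e_{xy}\qquad(\theta\to0).$$

For the exact folding, let $d=\lceil\sqrt{\log D}\rceil$ and choose a set $Y\subseteq[2^d]^d$ of $D$ integer vectors. Index the entries by $x,y\in Y$, and give each pair the class $\gamma(x,y)=(\|y\|_2^2,\langle x,y\rangle)\in[d4^d]^2$. Index the rows and columns of $\hat H$ by pairs $(\gamma,z)$ with $z\in[2^{d+1}]^d$. Define

$$Fe_{xy}=e_{(\gamma(x,y),x)}\otimes e_y,\qquad \hat He_{(\gamma,x)}=\sum_{y'\in Y:\ \gamma(x,y')=\gamma}u_{xy'}\,e_{(\gamma,x+y')}\quad(x\in Y),$$

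with the other columns of $\hat H$ zero. Let $U$ send $e_{(\gamma,z)}\otimes e_y$ to $e_{z-y,y}$ if $z-y\in Y$ and $\gamma(z-y,y)=\gamma$, and to zero otherwise.

In $U(\hat H\otimes I_D)Fe_{xy}$, the term $y'=y$ equals $u_{xy}e_{xy}$. Any surviving term satisfies $\|y'\|_2=\|y\|_2$ and $\langle x+y'-y,y\rangle=\langle x,y\rangle$. These two equations force $y'=y$. Finally, $2^{d^2}\le4^dD$ and $d^2\le4^d$, so $a=d^2\,2^{5d+d^2}\le2^{9d}D$. ∎

The limiting folding uses powers of $\theta$ whose exponents are of order $D^2$. This is the source of the precision requirement mentioned in the introduction. In the exact folding, $U$ and $F$ contain only zeros and ones.

### 3.2. Shortening the scheme by exploiting the folding

Suppose that $H_i=U_1(\hat H_i\otimes I_D)F_1$ and $K_i=U_2(\hat K_i\otimes I_D)F_2$. Index the rows of an $aD\times aD$ array by $(\alpha,p)$ and its columns by $(\beta,p')$, with $\alpha,\beta\in[a]$ and $p,p'\in[D]$. A superscript will name the component on which a matrix acts. Then

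$$\sum_iH_iXK_i^T=U_1\,\hat A(F_1XF_2^T)\,U_2^T,\qquad \hat A=\sum_i\hat H_i^{(\alpha)}\hat K_i^{(\beta)}. \tag{3.1}$$

The map $\hat A$ does not involve $p$. If $a$ divides $D$, we can therefore move $\beta$ into the row index and apply the whole sum in one product.

> **Algorithm 1.** Applying a folded blurring matrix.
>
> *Setup.* Let $a$ be a power of two that divides $D$. Write $p=(p_1,p_2)\in[a]\times[D/a]$.
>
> **Step 1.** Form $Z=F_1XF_2^T$.
>
> **Step 2.** Exchange the components $p_1$ and $\beta$.
>
> **Step 3.** Multiply on the left by $\big(\sum_i\hat H_i\otimes\hat K_i\big)\otimes I_{D/a}$.
>
> **Step 4.** Undo the exchange of Step 2.
>
> **Step 5.** Return $U_1ZU_2^T$.

We say that $P$ has *resolution* $w$, where $2\le w\le n$, if for some $g$ with $\ell\le gw\le2n$, padding $P$ with zeros gives $P'\otimes\mathbf 1_g\mathbf 1_g^T$ for a $w\times w$ array $P'$. Every PSF has resolution $\ell$.

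**Theorem 3.3.** *For every PSF of width $\ell\le n$,*

$$\underline\tau(A)\le C\log\ell\qquad\text{and}\qquad\tau(A)\le2^{C\sqrt{\log\ell}}.$$

*If $\ell^2\le n$, then $\tau(A)\le C\log\ell$. If the PSF has resolution $w$, all three statements hold with $w$ in place of $\ell$.*

*Proof.* We prove the version with $w$. By (2.1), $A$ is a sum of Kronecker products of the matrices in Lemma 3.1. Put $D_1=\lceil w/\sqrt n\,\rceil$. Since $w\le n$, we have $D_1^2\le4w$. So Lemma 3.2 applies with $v=8w$ and $D=D_1$. Substituting it into Lemma 3.1 gives, in each direction, an exact or limiting $(a_1,D_1D_0)$-folding with

$$a_1\le\frac{16\kappa w}{D_1}\le16\kappa\min\{w,\sqrt n\},\qquad a_1D_1D_0\le48\kappa n.$$

Round $a_1$ up to a power of two $a$, and round $D_1D_0$ up to a multiple $D$ of $a$. Then

$$aD\le96\kappa n+a^2\le1120\kappa^2n.$$

By Lemma 2.3(c), Steps 2–4 of Algorithm 1 compute $\hat A$ with at most $16\log a+1$ products. By Lemma 2.3(b), the whole algorithm has a scheme on $n\times n$ arrays of length

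$$O\big(\kappa^6\log(\kappa w)\big). \tag{3.2}$$

For the limiting folding, $\kappa=2$. The length (3.2) is independent of $\theta$, and the computed matrix tends to $A$, so $\underline\tau(A)=O(\log w)$. For the exact folding, $D_1\le w$ gives $\kappa=2^{O(\sqrt{\log w})}$. If $w^2\le n$, then $D_1=1$ and $\kappa=1$. ∎

Theorems 2.2 and 3.3 give $\underline\tau(A)=\Theta(\log\ell)$ whenever the rank of the PSF is at least a fixed positive power of its width. Theorem 3.3 also lets us make the extra error term of sFISTA as small as we wish without increasing the number of products.

**Theorem 3.4.** *Let $A$ be the blurring matrix of a PSF of width $\ell\le n$, and let $L=\|A\|_2^2$. Fix $b$, $\lambda$, a starting point $x_0$ and $\eta>0$. There is a matrix $\tilde A$ such that FISTA, run with $\tilde A$ in place of $A$ and step size $1/L$, uses at most $C\log\ell$ products per iteration, and its iterates satisfy*

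$$\Phi(\tilde x_k)-\Phi(x^*)\le\frac{2L\|x_0-x^*\|_2^2}{(k+1)^2}+\eta\qquad\text{for all }k\ge1.$$

*If $\ell^2\le n$, this also holds with $\eta=0$.*

*Proof.* Take a sequence $\tilde A\to A$ from Theorem 3.3. After rescaling by factors that tend to one, we may assume $\|\tilde A\|_2^2\le L$. An iteration applies $\tilde A$ and $\tilde A^T$ once each and otherwise forms linear combinations. Lemma 2.3(a) gives the count.

Let $\tilde\Phi$ be (1.1) with $\tilde A$ in place of $A$, and let $\tilde x^*$ be its minimizer. Since $L$ is a Lipschitz constant for the gradient of the data term, [1, Theorem 4.4] gives

$$\tilde\Phi(\tilde x_k)-\tilde\Phi(\tilde x^*)\le\frac{2L\|x_0-\tilde x^*\|_2^2}{(k+1)^2}.$$

In particular, $\lambda^2\|\tilde x_k\|_2^2\le\|b\|_2^2+L\|x_0-\tilde x^*\|_2^2$. As $\tilde x^*\to x^*$, all iterates lie in one bounded set. On that set $\tilde\Phi\to\Phi$ uniformly, so the claim holds once $\tilde A$ is close enough to $A$. If $\ell^2\le n$, take $\tilde A=A$. ∎

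The bound $C\log\ell$ does not improve on $2s$ when the PSF is very wide and has small rank. For that case we let matrices act on the unused component $p$, chosen so that unwanted cross terms cancel. As in Hrubeš [10], some pairs cancel by anticommutation and a low-rank matrix removes the others. To decide which pairs are treated in which way, we use divisibility, as in Frankl and Wilson [8].

**Lemma 3.5.** *Let $q\ge2$ be a power of two and let $s\le q^{q^2}$. There are real matrices $\Gamma_1,\dots,\Gamma_s$ of order $2^t$ and a real $s\times s$ matrix $G$ of rank $r$, with $t,r\le q^{3q}$, such that*

$$G_{ij}\,(\Gamma_i\Gamma_j+\Gamma_j\Gamma_i)=2\delta_{ij}I\qquad\text{for all }i,j.$$

*Proof.* Identify the indices with distinct words of length $q^2$ over the alphabet $[q]$. Let $\Delta=\Delta(i,j)$ be the number of positions in which $i$ and $j$ differ.

Form a graph whose vertices are the pairs $(S,\xi)$, where $S$ is a set of positions with $1\le|S|\le q-1$ and $\xi\in[q]^S$. It has $t\le\sum_{m=1}^{q-1}q^{3m}\le q^{3q}$ vertices. Join two vertices if they have the same $S$ and their letters differ at every position of $S$.

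Order the vertices. For a vertex $v$, let $\gamma_v$ be the Kronecker product of $t$ matrices of order two, with $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ at $v$, with $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ at each earlier neighbor of $v$, and with $I_2$ elsewhere. Then $\gamma_v^2=I$. Two of these matrices anticommute if their vertices are adjacent, and commute otherwise.

Put $\Gamma_i=\prod_S\gamma_{(S,\,i|_S)}$. Its factors commute, so $\Gamma_i^2=I$. Counting adjacent pairs of factors gives

$$\Gamma_i\Gamma_j=(-1)^N\Gamma_j\Gamma_i,\qquad N=\sum_{m=1}^{q-1}\binom\Delta m.$$

Modulo $2$ we have $(1+z)^q=1+z^q$. Hence $(1+z)^\Delta$ and $(1+z)^{\Delta\bmod q}$ have the same coefficients modulo $2$ in degrees below $q$. Summing those coefficients gives $N+1\equiv2^{\Delta\bmod q}\pmod 2$. Thus $\Gamma_i$ and $\Gamma_j$ anticommute unless $q$ divides $\Delta$.

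Now set

$$G_{ij}=\prod_{m=1}^{q}\Big(1-\frac{\Delta(i,j)}{mq}\Big).$$

This equals $1$ if $i=j$ and vanishes if $\Delta$ is a positive multiple of $q$, which proves the identity. Expanding the product shows that each column of $G$, as a function of $i$, is a sum of functions that depend on at most $q$ positions. Therefore $r\le\binom{q^2}{q}q^q\le q^{3q}$. ∎

**Theorem 3.6.** *Let $s\ge4$. For every PSF of rank at most $s$ and any width $\ell\le n$,*

$$\underline\tau(A)\le2^{C\sqrt{\log s\,\log\log s}}.$$

*The same bound holds for $\tau(A)$ if $n/\ell$ exceeds a number that depends only on $s$.*

*Proof.* Let $q\ge2$ be the least power of two with $q^{q^2}\ge s$. If $q\ge4$, minimality gives $(q/2)^{q^2/4}<s$, and so $q^2\log q<8\log s$. In all cases,

$$q\log q=O\big(\sqrt{\log s\,\log\log s}\big).$$

It therefore suffices to find schemes of length $O(q^{6q})$. Take $\Gamma_i$, $G$, $t$ and $r$ from Lemma 3.5, and put $D=2^t$.

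If $n<D^2$, Theorem 3.3 gives $\underline\tau(A)=O(t)$. Suppose that $n\ge D^2$, and write $A$ as a sum of $s$ Kronecker products. Lemma 3.1, with $g=1$ and $w=\ell$, factors the $H_i$ and $K_i$ through diagonal matrices of order $8\ell D_0\in[8n,24n]$. Lemma 3.2 then gives limiting $(a,D)$-foldings with $aD\le96n$.

Write $G_{ij}=\sum_{\rho=1}^rf_{i\rho}f'_{j\rho}$. In the notation of (3.1), define

$$\mathcal H_\rho=\sum_{i=1}^sf_{i\rho}\,\hat H_i^{(\alpha)}\Gamma_i^{(p)},\qquad \mathcal K_\rho=\sum_{j=1}^sf'_{j\rho}\,\hat K_j^{(\beta)}\Gamma_j^{(p)}.$$

Matrices that act on different components commute. Hence

$$\frac12\sum_{\rho=1}^r(\mathcal H_\rho\mathcal K_\rho+\mathcal K_\rho\mathcal H_\rho)=\frac12\sum_{i,j}G_{ij}\,\hat H_i^{(\alpha)}\hat K_j^{(\beta)}(\Gamma_i\Gamma_j+\Gamma_j\Gamma_i)^{(p)}=\hat A.$$

Each $\mathcal H_\rho$ is one left product. To apply $\mathcal K_\rho$, exchange $p$ and $p'$, perform one right product, and exchange back. This takes at most $16t+1$ products. Thus $\tau(\hat A)\le2r(16t+2)$ for every $\theta$. Lemma 2.3(b), followed by the limit $\theta\to0$, gives $\underline\tau(A)=O(rt)=O(q^{6q})$.

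If $n/\ell\ge D$, then $D_0\ge D$ and Lemma 3.2 is not needed. Round $D_0$ up to a multiple $mD\le2D_0$, and absorb $I_m$ into $\hat H_i$ and $\hat K_i$. This gives exact $(a,D)$-foldings with $aD\le48n$, and the same argument bounds $\tau(A)$. ∎

### 3.3. Complexity Analysis

The cost of sFISTA is estimated in [4] in two ways: by treating the factors as general dense matrices, and by using their structure to multiply with FFTs. The next theorem shows that the count $2s$ has the optimal order under either view alone. The proof is a dimension count of the kind used for Toeplitz factorizations in [18]. "Generic" means outside a set of Lebesgue measure zero.

**Theorem 3.7.**

(a) *If $1\le s<n/2$, then $\underline\tau\big(\sum_{i=1}^sK_i\otimes H_i\big)=2s$ for generic $H_i,K_i\in\mathbb R^{n\times n}$.*

(b) *Let $\ell=n$ and $1\le s\le n$. For generic $h_i,k_i\in\mathbb R^n$, the blurring matrix of $P=\sum_{i=1}^sh_ik_i^T$ is not a limit of matrices computed by schemes of length at most $s/5$ with Toeplitz-plus-Hankel multipliers.*

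*Proof.* Suppose that the multipliers come from a linear space of dimension $d$. For each choice of sides, (2.3) is a polynomial map in $Td+(T+1)(T+2)/2$ parameters. Shorter schemes are included by adding zero multipliers. So all the computed matrices, and their limits, lie in a real algebraic set of at most this dimension.

If the Kronecker factors range over spaces of dimension $d_0\ge s$, the sums of $s$ terms form a set of dimension $s(2d_0-s)$. Assume that

$$Td+\tfrac12(T+1)(T+2)<s(2d_0-s). \tag{3.3}$$

Then some polynomial vanishes on the first set but not on all of the second. As a function of the factors it is a nonzero polynomial, so its zero set has measure zero.

For (a), take $d=d_0=n^2$ and $T=2s-1$. Then (3.3) reads $3s^2+s<n^2$, which holds for $s<n/2$. The upper bound $2s$ comes from (1.2).

For (b), we have $d\le4n-2$, and $d_0=n$ because $W$ is positive definite. If $1\le T\le s/5$, the left side of (3.3) is at most

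$$4Tn+T^2<5Tn\le sn\le s(2n-s).$$

For $T=0$ it equals $1$, and (3.3) holds as well. ∎

In particular, part (b) applies to almost all positive $h_i$ and $k_i$.

For wide PSFs, Theorem 3.3 leaves a gap between exact and limiting evaluation. This gap is tied to a question about matrix multiplication. The *subrank* $Q(N)$ is the largest $r$ such that $r$ independent products $u_1v_1,\dots,u_rv_r$ of complex numbers can be read off linearly from one product of two $N\times N$ matrices, the first linear in $u$ and the second linear in $v$.

**Theorem 3.8.** *Suppose that $\tau(A(P))\le T$ for every positive $n\times n$ PSF under periodic boundary conditions. Then*

$$Q(Tn)\ge n^2-\tfrac12(T+1)(T+2).$$

*Proof.* The condition that given parameters compute $A(P)$ is semialgebraic. A semialgebraic relation has a semialgebraic selection, and a semialgebraic function is continuously differentiable outside a set of lower dimension [6, Chapters 6 and 7]. So on some open set of PSFs there are schemes with fixed sides whose parameters are differentiable functions of $P$.

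Fix a point of this set. Let $V$ be the space of directions $\dot P$ in which all the scalars $c_{ij}$ have derivative zero. Its dimension $r$ is at least $n^2-(T+1)(T+2)/2$. Since $A(P)$ is linear in $P$, differentiating (2.3) gives

$$A(\dot P)=\sum_{i=1}^TN_i\,\dot M_i\,N_i'\qquad(\dot P\in V).$$

Here $N_i$ and $N_i'$ are fixed linear maps, and $\dot M_i$ is a left or right product whose multiplier is linear in $\dot P$. The identity extends to complex scalars. After we transpose the right products, the $T$ products are the diagonal blocks of a single product of order $Tn$. Its first factor is linear in $\dot P$, and its second is linear in the image.

In the Fourier basis, the matrices $A(\dot P)$ are diagonal and form a space of dimension $r$. Hence some $r$ diagonal positions can be given arbitrary values $u_1,\dots,u_r$ by a choice of $\dot P$ that is linear in $u$. Take the image with Fourier coefficients $v_1,\dots,v_r$ at these positions and zero elsewhere. The corresponding Fourier coefficients of the output are $u_iv_i$. ∎

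The construction in Lemma 3.2 gives $Q(N)\ge N^2\,2^{-O(\sqrt{\log N})}$, and we know of no bound with an exponent of smaller order. By Theorem 3.8, exact schemes of length $2^{o(\sqrt{\log n})}$ for all PSFs would supply one for infinitely many $N$.

## 4. Examples

The logarithmic count remains optimal when only finite accuracy is required. We show this for simple models of motion and out-of-focus blur, the two types tested in [4]. In both examples $\ell\le n$ is odd and the PSF is centered. The relative error of $\tilde A$ is $\|A-\tilde A\|_F/\|A\|_F$, so the normalization of $P$ is immaterial. By (2.2), passing between PSFs and blurring matrices changes relative errors by a factor of at most three.

**Example 1.** Uniform motion along the diagonal has $P=I_\ell$. Hence

$$\frac{\epsilon_s}{\|A\|_F}\ge\frac13\sqrt{1-s/\ell}\qquad(s\le\ell).$$

Any relative error $\delta\in(0,1/6]$ requires Kronecker rank at least $3\ell/4$. Formula (1.2) then uses at least $3\ell/2$ products. By Theorems 2.2 and 3.3, the optimal number is $\Theta(\log\ell)$, uniformly in $\delta$. The same holds when $P$ is any permutation matrix.

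**Example 2.** For out-of-focus blur of integer radius $R$, let $P$ be the indicator of $x^2+y^2\le R^2$ on the integer points with $|x|,|y|\le R$. Assume that

$$\frac1{150\sqrt R}\le\delta\le10^{-3}.$$

We claim that relative error $\delta$ takes $\Theta(\delta^{-2})$ products with (1.2), whereas the optimal number is $\Theta(\log(1/\delta))$.

For the lower bounds, let $1\le s\le R/16$ and $g=\lfloor R/(16s)\rfloor$. The function $\phi(x)=\sqrt{R^2-x^2}$ decreases with slope at most $-1$ on $[R/\sqrt2,R]$. For $i\in[2s]$, put $x_i=\lceil R/\sqrt2\,\rceil+2gi$, and note that $x_i+2g-1\le R$. Let $I_i$ consist of the rows $x_i,\dots,x_i+g-1$. Let $J_i$ consist of the $g$ columns in the interval

$$\big(\phi(x_i+g-1)-g,\ \phi(x_i+g-1)\big].$$

By the slope bound, these column indices are positive, and $P$ equals one on $I_j\times J_i$ for $j\le i$ and zero for $j>i$.

Thus $P$ contains the submatrix $\Lambda\otimes\mathbf 1_g\mathbf 1_g^T$, where $\Lambda$ is the triangular matrix of ones of order $2s$. Since $\|\Lambda^{-1}\|_2\le2$, this submatrix has $2s$ singular values that are at least $g/2$. The distance from $P$ to the arrays of rank at most $s$ is therefore at least $g\sqrt s/2\ge R/(64\sqrt s)$. With $\|P\|_F\le3R$ we obtain

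$$\frac{\epsilon_s}{\|A\|_F}\ge\frac1{576\sqrt s}\qquad(1\le s\le R/16). \tag{4.1}$$

Taking $s=\lfloor(600\delta)^{-2}\rfloor$ shows that relative error $\delta$ requires Kronecker rank greater than $(600\delta)^{-2}$. This gives the lower bound for (1.2), and Theorem 2.2 gives the lower bound for all schemes.

For the upper bounds, now take $g=\max\{1,\lfloor\delta^2R/576\rfloor\}$. Divide the zero-padded array into $g\times g$ cells, and keep only the cells contained in the disc. If $g=1$, nothing is lost. Otherwise, the unit squares around the lost pixels lie in an annulus of outer radius $R+1/\sqrt2$ and width $\sqrt2\,g$, so there are at most $16gR$ of them. Since $\|P\|_F^2\ge R^2$, the new blurring matrix has relative error at most $12\sqrt{g/R}\le\delta/2$.

The new PSF has resolution $w=\lceil\ell/g\rceil=O(\delta^{-2})$. Its rank is at most $w$, which gives the upper bound for (1.2). By Theorem 3.3, a scheme of length $O(\log w)$ approximates its blurring matrix within $\delta\|A\|_F/2$. This proves the claim. When $w^2\le n$, the scheme does not use the limiting folding.

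Inequality (4.1) also shows that the disc has rank of order $R$. Hence $\underline\tau(A)=\Theta(\log\ell)$ for out-of-focus blur.

## 5. Conclusion

We have bounded the number of matrix–matrix products needed to apply a blurring matrix with the operations of sFISTA. If the multipliers are unrestricted and the error need only be arbitrarily small, the answer is $\Theta(\log\ell)$ for full-rank and out-of-focus PSFs of width $\ell$. It is at most $s^{o(1)}$ for every PSF of rank $s$. With Toeplitz-plus-Hankel multipliers, term-by-term evaluation is optimal up to a constant factor for generic PSFs of full width.

Two gaps remain. For exact evaluation of full-width PSFs, the worst case lies between $2\log n$ and $2^{O(\sqrt{\log n})}$, and Theorem 3.8 relates it to the subrank of matrix multiplication. For very wide PSFs of small rank, we do not know whether $O(\log s)$ products suffice. It is also open whether the logarithmic count can be attained at every width with multipliers of moderate size.
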